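# FUNCTIONAL LAWS OF THE LOGARITHM FOR THE LOG-CONCAVE MAXIMUM LIKELIHOOD ESTIMATOR IN DIMENSIONS ONE TO FOUR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\hat f_n$ be the log-concave maximum likelihood estimator based on $n$ observations from a log-concave density $f$ on $\mathbb R^d$, $d\le4$. Let $K$ be a compact set with nonempty interior, near which $-\log f$ has a continuous and positive definite Hessian. We find the almost sure limit set of the rescaled errors of $\log\hat f_n$ in small windows centered in $K$. For $d\le3$ it is a Strassen ball cut by a convexity constraint. For $d=4$ it is the image of that ball under the resolvent of a nonlinear fourth-order operator. This operator comes from the empirical process indexed by convex functions, whose exact size in dimension four we also determine. As a consequence, the uniform error of $\hat f_n$ on $K$ has exact almost sure order $(n^{-1}\log n)^{2/(d+4)}$. The limiting constants are explicit for $d\le3$ and variational for $d=4$.

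*AMS subject classifications.* Primary 60F15, 60F17; secondary 62G07, 62G20.

*Key words and phrases.* Functional limit laws, empirical processes, log-concave densities, maximum likelihood, convex functions, critical dimension.

## 1. Introduction

Let $X_1,X_2,\dots$ be independent random vectors in $\mathbb R^d$ with law $P$ and density $f$, and let $P_n$ be the empirical measure of the first $n$ of them. For $n>d$ there is almost surely a unique upper semicontinuous log-concave density $\hat f_n$ of maximal likelihood [Cule, Samworth and Stewart (2010)]. Set $V=-\log f$ and $\hat V_n=-\log\hat f_n$. We work under the following conditions.

(F.1) $V$ is convex.

(F.2) $V$ is of class $C^2$ on an open set $O$, and $H=D^2V$ is positive definite on $O$.

(F.3) $K\subset O$ is compact and has nonempty interior.

For kernel estimators, the exact almost sure size of the uniform deviation goes back to Stute (1982). Deheuvels and Mason (1992) derived it from the following description of all local fluctuations of the uniform empirical process $\alpha_n$.

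**THEOREM A.** *Let $a_n\downarrow0$, $na_n\uparrow\infty$, $na_n/\log n\to\infty$ and $\log(1/a_n)/\log\log n\to\infty$. Almost surely, the set of functions*

$$s\mapsto\frac{\alpha_n(t+a_ns)-\alpha_n(t)}{(2a_n\log(1/a_n))^{1/2}},\qquad 0\le t\le1-a_n,$$

*converges, in the Hausdorff distance of the uniform norm on $[0,1]$, to the set of functions $s\mapsto\int_0^sg$ with $\int_0^1g^2\le1$.*

They proposed such laws as a general route to the exact behavior of function estimators. For multivariate kernel estimators this has been achieved; see Giné and Guillou (2002) and Mason (2004). Among shape-constrained estimators, the uniform error of the Grenander estimator is also well understood [Durot, Kulikov and Lopuhaä (2012)]. In both cases the estimator has an explicit representation.

The estimator $\hat f_n$ has no such representation. In one dimension, Dümbgen and Rufibach (2009) obtained the following bound.

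**THEOREM B.** *Let $d=1$, let (F.1) hold, and let $V'$ be Lipschitz near a compact interval $K$ interior to the support of $f$. Then $\sup_K|\hat f_n-f|=O_P((n^{-1}\log n)^{2/5})$.*

Balabdaoui, Rufibach and Wellner (2009) found the pointwise limit law for $d=1$. For $d\ge2$, consistency is due to Cule and Samworth (2010), and Hellinger rates to Kim and Samworth (2016) and Kur, Dagan and Rakhlin (2019). Samworth (2025) gives a survey. We know of no published exact uniform law for $\hat f_n$, even for $d=1$.

In Section 2 we prove analogues of Theorem A for $\hat f_n$. They imply that, under (F.1)–(F.3) and for $d\le4$,

$$\lim_{n\to\infty}\Big(\frac n{\log n}\Big)^{2/(d+4)}\sup_{t\in K}\frac{\pm(\hat f_n(t)-f(t))}{(f(t)^{d+2}\det H(t))^{1/(d+4)}}=C_d^\pm\in(0,\infty)\quad\text{a.s.}\tag{1.1}$$

For $d\le3$, with $v_d$ the volume of the unit ball,

$$C_d^-=\Big(\frac{d(d+2)}{2^{2+d/2}v_d}\Big)^{2/(d+4)},\qquad C_d^+=\frac{d+1}{(d+3)^{d/(d+4)}}\,C_d^-.\tag{1.2}$$

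For $d=4$ the constants are strictly smaller than (1.2) would give. In that dimension a convex function can correlate with the sample on every scale down to the distance between observations. Entropy bounds allow this correlation to be of order $n^{-1/2}\log n$; compare Han and Wellner (2016). We show in Section 3 that it is of order $(n^{-1}\log n)^{1/2}$, and that its leading term is an explicit multiple of the integral of $(\det D^2F)^{1/4}$. This term has the same order as the fluctuations in Theorem A. It therefore survives in the limit, where it acts as a smoothing penalty. Section 4 contains the proof of (1.1) and further applications.

Some of our methods have antecedents elsewhere. The weighted energy estimate and the smallest good radius in Section 2 are borrowed from elliptic regularity theory; see, for example, Goldman, Huesmann and Otto (2021). The scale-by-scale analysis in Section 3 is in the tradition of planar matching [Ajtai, Komlós and Tusnády (1984), Ambrosio, Stra and Trevisan (2019)]. For recent work on such critical problems, see Otto and Palmieri (2026) and Armegioiu, Goldman, Grotto and Trevisan (2026). Local convex fits on small boxes are also used in the preprint arXiv:2612.45956, which concerns the risk of convex least squares.

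## 2. Strassen-type and nonstandard functional laws for the estimator

We write $\|\cdot\|$ for the supremum norm, $\|\cdot\|_p$ for the norm of $L^p(\mathbb R^d)$, $\langle\cdot,\cdot\rangle$ for the inner product of $L^2$ and $\mathbb B$ for its closed unit ball. For symmetric matrices, $A:B=\operatorname{tr}AB$ and $|A|^2=A:A$. Inequalities for Hessians are meant in the sense of distributions. Positive constants $c,C$ may change from line to line.

For $t\in K$ set

$$\ell_n=\frac{d\log n}{d+4},\qquad h=h_n(t)=\Big(\frac{2\ell_n(\det H(t))^{1/2}}{nf(t)}\Big)^{1/(d+4)},$$

and define the local error function

$$u_{n,t}(s)=h^{-2}(\hat V_n-V)\big(t+hH(t)^{-1/2}s\big).\tag{2.1}$$

We call $s$ the window coordinate. Note that $h$ has the order of $\rho_n=(n^{-1}\log n)^{1/(d+4)}$.

We say that *the functional law holds with limit set $\mathbb S$* if, almost surely, for every $\varepsilon>0$ and $R<\infty$, the following two statements are true for all large $n$.

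(i) For each $t\in K$ there is a $u\in\mathbb S$ with $\sup_{|s|\le R}|u_{n,t}(s)-u(s)|<\varepsilon$.

(ii) For each $u\in\mathbb S$ there is a $t\in K$ with $\sup_{|s|\le R}|u_{n,t}(s)-u(s)|<\varepsilon$.

Let $q(s)=|s|^2/2$ and $\mathcal A=\{u\in L^2(\mathbb R^d):q+u\text{ is convex}\}$.

**THEOREM 2.1.** *Let $d\le3$. Under (F.1)–(F.3), the functional law holds with limit set $\mathbb S_d=\mathcal A\cap\mathbb B$.*

For $d=4$, $M\ge0$ and $A\ge-I$, put

$$G(M)=(\det M)^{1/4},\qquad\Psi(A)=1+\tfrac14\operatorname{tr}A-G(I+A).$$

The function $\Psi$ is convex and nonnegative, and near $A=0$,

$$G(I+A)=1+\tfrac14\operatorname{tr}A-\tfrac18|A|^2+\tfrac1{32}(\operatorname{tr}A)^2+O(|A|^3).\tag{2.2}$$

Inside $G$ or $\Psi$, a Hessian stands for the density of its absolutely continuous part. When $q+u$ is convex, define a nonnegative measure and its total mass by

$$e_u=\Psi(D^2u)\,ds+\tfrac14(\Delta u)_{\rm sing},\qquad\mathcal E(u)=e_u(\mathbb R^4).$$

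For $g\in L^2$ let

$$Jg=\operatorname*{argmin}_{u\in\mathcal A}\Big\{\tfrac12\|u-g\|_2^2+\kappa\,\mathcal E(u)\Big\},\qquad\kappa=\frac1{2\pi\sqrt3}.\tag{2.3}$$

**THEOREM 2.2.** *Let $d=4$. Under (F.1)–(F.3), the functional law holds with limit set $\mathbb S_4=J(\mathbb B)$.*

**REMARK 2.1.** Where $u=Jg$ is smooth and $M=I+D^2u$ is positive definite, it solves the fourth-order equation

$$u-\frac\kappa4\sum_{i,j}\partial_i\partial_j\big\{(\det M)^{1/4}(M^{-1})_{ij}\big\}=g.$$

We prove the two theorems together. For $d\le3$ we set $\kappa=0$ and delete every term containing $\kappa$. Then $J$ is the projection onto the closed convex set $\mathcal A$, which contains $0$, so that $J(\mathbb B)=\mathcal A\cap\mathbb B$. For $d=4$ we use Theorem 3.1, whose proof depends on none of the lemmas of this section.

Let $S_1,\dots,S_n$ be independent, with values in $\mathbb R^d$ or at an extra point where all test functions vanish. Suppose that the sum of their laws on $\mathbb R^d$ is at most $m$ times Lebesgue measure. We then call

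$$\nu(\psi)=\pm\sum_i\{\mathrm E\psi(S_i)-\psi(S_i)\}$$

a *noise of intensity at most $m$*. Let $\mathcal C$ be the class of convex $F$ on $\mathbb R^d$ with $|F(0)|\le1$ and $\operatorname{Lip}F\le1$.

**FACT 1.** Let $\mathcal F$ be a separable class with $\|\psi\|_2\le\alpha$ and $\|\psi\|\le\beta$ for $\psi\in\mathcal F$. Put $E^*=\mathrm E\sup|\nu(\psi)|$ and $Z=\sup\{\nu(\psi)-c_\psi\}$, where the $c_\psi$ are bounded constants. Then, for $x\ge1$,

$$\Pr\big(|Z-\mathrm EZ|>C\{x(m\alpha^2+\beta E^*)\}^{1/2}+C\beta x\big)\le Ce^{-x}.$$

If all $\psi$ vanish outside a set $B$, one may replace $m\alpha^2+\beta E^*$ by $3m|B|\beta^2$.

This is Theorem 1.4 of Talagrand (1996) with the usual contraction bound for its variance term. The constants $c_\psi$ are accommodated by spreading them over a large number of additional deterministic variables.

**FACT 2.** Let $B$ be a fixed ball. Let $T$ be a linear map such that $TF$ is supported in $B$ and $\|TF\|\le C\sup_B|F|$. For $m\ge2$, the quantity $\mathrm E\sup_{F\in\mathcal C}|\nu(TF)|$ is $O(m^{1/2})$ if $d\le3$, and $O(m^{1/2}\log m)$ if $d=4$.

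Indeed, the metric entropy of $\mathcal C$ in the uniform norm on $B$ is $O(\varepsilon^{-d/2})$ [Bronshtein (1976)]. One symmetrizes and uses Dudley's integral, truncated at $\varepsilon=m^{-1/2}$.

**FACT 3.** If $d=4$, $F$ is convex and $0\le\chi\in C_c^\infty$, then

$$\int\chi\,G(D^2F)=\inf\sum_j\frac14\int\chi_j\,\sigma_j:dD^2F.$$

The infimum is over finite decompositions $\chi=\sum\chi_j$ with $0\le\chi_j\in C_c^\infty$, and over matrices $\sigma_j>0$ of determinant one.

To see this, note that the infimum over the $\sigma_j$ is $\sum_jG(\int\chi_j\,dD^2F)$. By concavity, this is at least $\int\chi\,G(M)\,d\Delta F$, where $M=dD^2F/d\Delta F$. It tends to that value as the partition becomes fine, as one sees by approximating $M$ in $L^1(\Delta F)$ by continuous functions. The singular part contributes nothing, since $M$ has rank one there [Alberti (1993)].

By Fact 3, $\mathcal E$ is a supremum of continuous affine functionals on $\mathcal A$. It is thus convex and lower semicontinuous, and (2.3) has a unique solution.

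We now introduce the local empirical process. Let $S_i=h^{-1}H(t)^{1/2}(X_i-t)$ and $m=nf(t)h^d(\det H(t))^{-1/2}$, so that $mh^4=2\ell_n$. On bounded sets, the $S_i$ have intensity $(1+o(1))m$, uniformly in $t\in K$. Set

$$\xi_{n,t}(\psi)=(2m\ell_n)^{-1/2}\sum_{i=1}^n\{\mathrm E\psi(S_i)-\psi(S_i)\}.$$

Write $K_r$ for the closed $r$-neighborhood of $K$, and fix a small $r_0>0$ with $K_{4r_0}\subset O$.

**LEMMA 2.1.** *Almost surely, for all large $n$,*

$$\Big|\int\psi\,d(P_n-P)\Big|\le CA(r\rho_n)^{2+d/2}\tag{2.4}$$

*whenever $x\in K_{r_0}$, $\rho_n\le r\le1$, $\psi$ is supported in $B(x,r)$ and $D^2\psi\ge-AI$.*

**PROOF.** We may take $A=1$. By enlarging the ball, we may take $r$ dyadic and $x$ in a grid of mesh $r$, which leaves polynomially many balls.

Rescale one of them to the unit ball. The noise has intensity at most $m'=nr^d\|f\|$. The test functions are uniformly bounded and have the form $\chi(q+\psi)-\chi q$, with $\chi$ a fixed cutoff. On the support of $\chi$, the convex functions $q+\psi$ are uniformly Lipschitz. By Fact 2 for $d\le3$, and by Theorem 3.1(i) for $d=4$, the expected supremum of $|\nu(\psi)|$ is $O((m'\log n)^{1/2})$. Now apply Fact 1, with $x$ a large multiple of $\log n$, and the Borel–Cantelli lemma. □

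By (2.4), $|\xi_{n,t}(\psi)|\le CA$ if $\psi$ is supported in a fixed ball and $D^2\psi\ge-AI$. Writing a function $\chi\in C_c^2$ as a difference of two nonnegative ones, we deduce that

$$|\xi_{n,t}(\chi F)|\le C\|\chi\|_{C^2}\qquad(F\in\mathcal C,\ t\in K),\tag{2.5}$$

where $C$ depends on a ball containing the support of $\chi$. We write $\xi_{n,t_n}\to g$ if $\xi_{n,t_n}(\psi)\to\langle g,\psi\rangle$ for all $\psi\in C_c^2$. By (2.5), it is enough to check this on a fixed countable family.

The next lemma is a form of Theorem A, and its proof uses blocking and Poissonization as in Deheuvels and Mason (1992).

**LEMMA 2.2.** *Almost surely, every sequence $\xi_{n_j,t_j}$ with $n_j\to\infty$ has a subsequence converging to some $g\in\mathbb B$. Moreover, for every $g\in\mathbb B$ there are $t_n\in K$ with $\xi_{n,t_n}\to g$ along the full sequence.*

**PROOF.** We first show that, for $0\ne\psi\in C_c^\infty$,

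$$\lim_{n\to\infty}\sup_{t\in K}\xi_{n,t}(\psi)=\|\psi\|_2\quad\text{a.s.}\tag{2.6}$$

Let $n_k=\lfloor(1+\gamma)^k\rfloor$. Take a $\gamma\rho_{n_k}$-net of $K$ with $O(\exp\ell_{n_k})$ points. For $n_{k-1}<n\le n_k$, replace the window $(n,t)$ by $(n_k,t')$, where $t'$ is the nearest net point, while keeping the first $n$ observations. By (2.5), this changes $\xi_{n,t}(\psi)$ by at most $C\gamma+o(1)$. For a fixed window and large $k$, the maximal form of Bernstein's inequality bounds by $\exp(-(1+\gamma)\ell_{n_k})$ the probability that some normalized partial sum exceeds $(1+\gamma)\|\psi\|_2$. These bounds are summable over the net and over $k$. Letting $\gamma\downarrow0$ gives the upper half of (2.6).

By (F.3), there are $\exp((1+o(1))\ell_n)$ windows in which the supports of $\psi$ are disjoint. If the sample size is made Poisson with mean $n$, the corresponding variables are independent. They satisfy, uniformly in $t$,

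$$\log\mathrm E\exp(2\ell_n\lambda\,\xi_{n,t}(\psi))=(1+o(1))\,\ell_n\lambda^2\|\psi\|_2^2.$$

By the Gärtner–Ellis theorem, each exceeds $(1-\gamma)\|\psi\|_2$ with probability at least $\exp(-(1-\gamma)\ell_n)$ for large $n$. The probability that none does is at most $\exp(-n^c)$. Conditioning on the sample size costs a factor $O(n^{1/2})$, and (2.6) follows.

By (2.5), almost surely (2.6) holds for all $\psi$ at once. The first assertion follows by diagonal extraction. If $g\in C_c^\infty$ has norm one, choose $t_n$ with $\xi_{n,t_n}(g)\to1$. Every limit point $g'\in\mathbb B$ has $\langle g',g\rangle=1$, so $g'=g$. Such $g$ are weakly dense in $\mathbb B$, and a diagonal argument gives the second assertion. □

**LEMMA 2.3.** *Almost surely, the following hold along any sequence for which $\xi_n:=\xi_{n,t_n}\to g$.*

(a) *If $0\le\chi\in C_c^\infty$ and convex functions $F_n$ converge to $F$ locally uniformly, then*

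$$\limsup\xi_n(\chi F_n)\le\langle g,\chi F\rangle+\kappa\int\chi\,G(D^2F).$$

(b) *If $d=4$, $Q$ is an open cube and $M>0$, there are $\psi_n\in C_c^\infty(Q)$ with $D^2\psi_n\ge-M$, $\|\psi_n\|\to0$ and $\liminf\xi_n(\psi_n)\ge\kappa\,G(M)|Q|$.*

**PROOF.** Choose polynomially many points of $K$ whose triples $(t,H(t),f(t))$ approximate all such triples within $n^{-2}$. Our test functions are uniformly Lipschitz with bounded support, so moving $t$ to this net costs $o(1)$. For $d=4$ we have $\log m\sim\ell_n=\frac12\log n$. Hence the constant $\Lambda_m$ of Theorem 3.1 satisfies

$$\Lambda_m/(2m\ell_n)^{1/2}\to(12\pi^2)^{-1/2}=\kappa.$$

(a) Fix $\chi$, a matrix $\sigma>0$ of determinant one, a smooth $F_0$ and $\delta>0$. Let $Z$ be the supremum of

$$\xi_{n,t}(\chi(F-F_0))-\frac\kappa4\int\chi\,\sigma:dD^2F$$

over those $F\in\mathcal C$, if any, with $|F-F_0|\le\delta$ on the support of $\chi$. By Fact 2 or Theorem 3.1(i), $\mathrm EZ\le o(1)$. By Fact 1 and the Borel–Cantelli lemma, $\limsup_n\sup_tZ\le C\delta$ almost surely, with $C$ independent of $\delta$ and $F_0$. We impose this for a countable dense set of parameters.

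After multiplication by a constant and modification away from the support of $\chi$, the $F_n$ belong to $\mathcal C$. Letting $F_0\to F$ and $\delta\to0$, we obtain

$$\limsup\xi_n(\chi F_n)\le\langle g,\chi F\rangle+\frac\kappa4\int\chi\,\sigma:dD^2F.$$

By (2.5) this extends to all $\chi$ and $\sigma$. Fact 3 now gives (a).

(b) Let $Z$ be the supremum of $\xi_{n,t}(\psi)$ over $\psi\in C_c^\infty(Q)$ with $D^2\psi\ge-M$ and $\|\psi\|\le\delta$. Poissonization adds or removes $O(mn^{-1/2})$ points of $Q$ on average, so it changes $\mathrm EZ$ by $o(1)$. The Poisson process on $Q$ is the sum of a homogeneous one, of intensity $(1-o(1))m$, and an independent remainder. By Jensen's inequality, dropping the centered remainder does not increase $\mathrm EZ$. Theorem 3.1(ii) therefore gives $\mathrm EZ\ge\kappa G(M)|Q|-o(1)$.

By Fact 1, $\liminf_n\inf_tZ\ge\kappa G(M)|Q|-C\delta$ almost surely. It suffices to consider rational $Q$, $M$ and $\delta$, and to let $\delta$ tend slowly to zero. □

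We turn to the estimator. Put $U=\hat V_n-V$. By Theorem 4 and Proposition 2 of Cule and Samworth (2010), almost surely $\hat f_n\to f$ almost everywhere. By convexity, $U\to0$ uniformly on $K_{4r_0}$.

Fix a smooth nondecreasing $\vartheta$ with $\vartheta(z)=z$ for $z\le r_0^2/8$ and $\vartheta$ constant for $z\ge r_0^2/4$. For $x_0\in K_{r_0}$ and $0<L\le r_0$ define

$$w(x)=\big(1+L^{-2}\vartheta(|x-x_0|^2)\big)^{-5}.$$

Outside $B(x_0,r_0/2)$ this weight equals a constant $w_\infty\le CL^{10}$. On $B(x_0,r_0)$,

$$w\asymp\Big(\frac L{L+|x-x_0|}\Big)^{10},\qquad|D^jw|\le\frac{Cw}{(L+|x-x_0|)^j}\quad(j=1,2).\tag{2.7}$$

Because $w$ never vanishes, the curvature of $V$ can absorb the derivatives of $w$ when we interpolate between $\hat V_n$ and $V$.

**LEMMA 2.4.** *Almost surely, the following holds for all large $n$. Let $\psi$ be continuous and supported in $B(x_0,r_0)$, and let $\hat V_n-wU+\psi$ be convex on the convex hull of the sample. Then $\phi=\psi-(w-w_\infty)U$ satisfies*

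$$\int\phi\,d(P-P_n)\le\int\phi\,(1-e^{-U})\,dP+CL^{10}.\tag{2.8}$$

**PROOF.** The function $\hat V_n$ is continuous on the hull and infinite outside it. It minimizes $\int W\,dP_n+\int e^{-W}$ among convex functions $W$ of this kind [Cule, Samworth and Stewart (2010)]. Let $\hat P_n$ have density $\hat f_n$. Differentiating along the segment from $\hat V_n$ to $W$ gives

$$\int(W-\hat V_n)\,d(P_n-\hat P_n)\ge0.$$

The choices $W=0$ and $W=2\hat V_n$ on the hull show that $\int\hat V_n\,d(P_n-\hat P_n)=0$. Hence, by the strong law of large numbers,

$$-\int U\,d(P_n-\hat P_n)\le\int V\,dP_n-\inf V\le C.$$

Taking $W=\hat V_n+\phi-w_\infty U$ gives $\int\phi\,d(P_n-\hat P_n)\ge-Cw_\infty$, which is (2.8). □

**LEMMA 2.5.** *Almost surely, $\sup_{K_{r_0}}|U|\le C\rho_n^2$ for all large $n$.*

**PROOF.** We use the following elementary bound. If $D^2U\ge-AI$ and $|U|\le a$ on $B(x,r)$, then every subgradient of $U$ at $x$ satisfies

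$$|\nabla U(x)|\le2a/r+Ar/2.\tag{2.9}$$

Fix a small $\delta>0$. Given $x_0\in K_{r_0}$, let $L$ be the largest $r\in[0,3r_0]$ with $\sup_{|x-x_0|\le r}|U(x)|\ge\delta r^2$. Then $L\to0$ uniformly in $x_0$, equality holds at $r=L$, and

$$|U(x)|\le\delta(L+|x-x_0|)^2\quad\text{on }B(x_0,3r_0).$$

It suffices to prove that $L\le C\rho_n$, so assume $L\ge\rho_n$.

By (2.9), $|\nabla U|\le C\delta^{1/2}(L+|x-x_0|)$ on $B(x_0,r_0)$. On this ball, by (2.7),

$$D^2(\hat V_n-wU)=(1-w)D^2\hat V_n+wH-\nabla w\otimes\nabla U-\nabla U\otimes\nabla w-UD^2w\ge w(H-C\delta^{1/2}I).$$

This is nonnegative for small $\delta$. Where $w$ is constant, $\hat V_n-wU$ is a convex combination of $\hat V_n$ and $V$. Thus Lemma 2.4 applies with $\psi=0$, and

$$\int(w-w_\infty)U(1-e^{-U})\,dP\le\int(w-w_\infty)U\,d(P-P_n)+CL^{10}.$$

The integrand on the left is nonnegative. On $B(x_0,2L)$, the function $U$ has Lipschitz constant $O(L)$, and $|U|$ reaches $\delta L^2$ within distance $L$ of $x_0$. So the left side is at least $cL^{d+4}$.

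On the right, use a smooth dyadic partition of unity about $x_0$. The $j$th piece of $(w-w_\infty)U$ is supported in a ball of radius $C2^jL$ and has Hessian at least $-C2^{-10j}I$. By (2.4),

$$cL^{d+4}\le C\sum_{j\ge0}2^{-10j}(2^jL\rho_n)^{2+d/2}+CL^{10}.\tag{2.10}$$

Since $d+4\le8$ and $L\to0$, this gives $L\le C\rho_n$. □

Let $\mathcal A_0$ be the set of $v\in C_c^\infty$ with $I+D^2v>0$ everywhere.

**LEMMA 2.6.** *A function $u\in\mathcal A$ equals $Jg$ if and only if*

$$\langle u-g,u-v\rangle+\kappa\mathcal E(u)\le\kappa\mathcal E(v)\quad\text{for all }v\in\mathcal A_0.\tag{2.11}$$

**PROOF.** With $\mathcal A$ in place of $\mathcal A_0$, this is the usual optimality condition for (2.3). It remains to approximate a given $v\in\mathcal A$.

Mollify $v$ and multiply it by $1-\varepsilon$. By convexity and translation invariance, this does not increase $\mathcal E$. The new function has Hessian at least $-(1-\varepsilon)I$, and all its derivatives lie in $L^2$ and vanish at infinity. Multiplying it by cutoffs of growing radius gives elements of $\mathcal A_0$. They converge in $L^2$, and their Hessians converge in $L^2$ and uniformly. Since $\Psi(A)\le C|A|^2$, their energies converge too. □

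**LEMMA 2.7.** *Almost surely, along any sequence for which $\xi_{n,t_n}\to g$, we have $u_{n,t_n}\to Jg$ locally uniformly.*

**PROOF.** Write $\xi_n$ and $u_n$. By Lemma 2.5 and (2.9), the $u_n$ are uniformly bounded and uniformly Lipschitz on the images of $B(t_n,3r_0/4)$ in window coordinates. Passing to a subsequence, we may assume that $t_n\to t$ and $u_n\to u$ locally uniformly. We must show that $u=Jg$.

Let $V_n$ be $h^{-2}V$ in window coordinates, minus its tangent plane at $0$. Then $V_n\to q$ in $C^2$ on bounded sets, and $F_n=V_n+u_n$ is convex. Thus $u$ is bounded and Lipschitz, and $q+u$ is convex.

*Step 1: a competitor.* Fix $v\in\mathcal A_0$ and a large $R$. Let $w_n$ be the weight above with $x_0=t_n$ and $L=Rh$, written in window coordinates. It converges smoothly on bounded sets to a limit, which we now denote by

$$w(s)=(1+R^{-2}|H(t)^{-1/2}s|^2)^{-5}.$$

On the image of $B(t_n,3r_0/4)$, the Hessian of $F_n+w_n(v-u_n)$ is at least

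$$M_n=w_nD^2(V_n+v)+B_n,$$

where

$$B_n=\nabla w_n\otimes\nabla(v-u_n)+\nabla(v-u_n)\otimes\nabla w_n+(v-u_n)D^2w_n.$$

Since $|B_n|\le Cw_n/R$, we have $M_n\ge cw_nI$ when $R$ and $n$ are large.

Define $B$ in the same way from $w$ and $u$, and put $M=w(I+D^2v)+B$. If $u$ is differentiable at $s$, then by convexity the subgradients of $u_n$ at $s_n$ tend to $\nabla u(s)$ whenever $s_n\to s$. Fix $\varepsilon>0$. On every small enough cube centered at such an $s$, we therefore have $M\le(1+\varepsilon)M(s)$ and, for large $n$, $M_n\ge(1-\varepsilon)M(s)$ almost everywhere.

By Vitali's covering theorem, finitely many disjoint such cubes carry all but a fraction $\varepsilon$ of $\int G(M)$. Apply Lemma 2.3(b) in each of them. We obtain functions $\psi_n$ with a common compact support such that

$$D^2\psi_n\ge-M_n,\qquad\|\psi_n\|\to0,\qquad\liminf\xi_n(\psi_n)\ge(1-3\varepsilon)\kappa\int G(M).$$

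For $d\le3$ take $\psi_n=0$. In either case $F_n+w_n(v-u_n)+\psi_n$ is convex.

*Step 2: passage to the limit.* Apply Lemma 2.4 to this competitor and divide by $mh^4/n\asymp h^{d+4}$. The error $CL^{10}$ disappears, and dominated convergence gives

$$\limsup\xi_n\big(w_nv+\psi_n-(w_n-w_\infty)u_n\big)\le\int w(v-u)u.$$

As in (2.10), the dyadic pieces of $(w_n-w_\infty)u_n$ with $j\ge j_0$ contribute to $\xi_n$ an amount that tends to zero as $j_0\to\infty$, uniformly in large $n$. For the remaining pieces, write $u_n=F_n-V_n$ and use (2.5) and Lemma 2.3(a). This yields

$$\limsup\xi_n((w_n-w_\infty)u_n)\le\langle g,wu\rangle+\kappa\int w\,G(I+D^2u).$$

Letting $\varepsilon\downarrow0$, we find

$$\int w(u-g)(u-v)\le\kappa\int\{w\,G(I+D^2u)-G(M)\}.$$

The measure $w\Delta(v-u)+\operatorname{tr}B=\Delta(w(v-u))$ has total integral zero. The last inequality is therefore the same as

$$\int w(u-g)(u-v)+\kappa\int w\,de_u\le\kappa\int w\,\Psi(D^2v+B/w).\tag{2.12}$$

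All the integrals here are finite.

*Step 3: an interpolation inequality for $d=4$.* We claim that, with $C$ independent of $R\ge1$,

$$\int w|\nabla u|^2\le C\int wu^2+C\int w\,de_u.\tag{2.13}$$

Write $A^\circ$ for the trace-free part of $A$. Then $\operatorname{div}\operatorname{div}(D^2u)^\circ=\frac34\Delta^2u$. Convolving with a truncated fundamental solution of $\Delta^2$ gives, for almost every $s$,

$$|\nabla u(s)|\le C\int_{B(s,1)}|s-z|^{-3}\,d|(D^2u)^\circ|(z)+C\int_{B(s,1)}|u|.$$

By (2.2), homogeneity and compactness,

$$|A^\circ|^2\le C\operatorname{tr}A\,\big(\tfrac14\operatorname{tr}A-G(A)\big)\qquad(A\ge0).\tag{2.14}$$

By Schwarz's inequality, the square of the first integral is thus at most

$$C\int_{B(s,1)}|s-z|^{-7/2}\,de_u(z)\int_{B(s,1)}|s-z|^{-5/2}\,d\Delta(q+u)(z).$$

The last factor is bounded, because $u$ is Lipschitz and so $\Delta(q+u)$ gives mass $O(r^3)$ to balls of radius $r\le1$. The values of $w$ on any unit ball are comparable. Integration against $w$ now gives (2.13).

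*Step 4: removal of the weight.* Take $v=0$ in (2.12). For $d=4$ we have $\Psi(B/w)\le CR^{-2}(|\nabla u|^2+u^2)$, so by (2.13) the right side can be absorbed into the left when $R$ is large. In all dimensions we get

$$\int wu^2+\kappa\int w\,de_u\le2\int wgu\le2\|g\|_2\Big(\int wu^2\Big)^{1/2}.$$

Letting $R\to\infty$ shows that $u\in\mathcal A$. For $d=4$ it also shows that $\mathcal E(u)<\infty$ and $\nabla u\in L^2$.

Now take any $v\in\mathcal A_0$ and let $R\to\infty$ in (2.12). On the support of $v$, $B/w\to0$ uniformly. Outside it, the integral on the right is $O(R^{-2})$. We obtain (2.11), and hence $u=Jg$. □

**PROOF OF THEOREMS 2.1 AND 2.2.** By Lemmas 2.2 and 2.7, every sequence $u_{n_j,t_j}$ with $n_j\to\infty$ has a subsequence converging to a point of $J(\mathbb B)$. This proves (i).

By the same lemmas, each $u\in J(\mathbb B)$ is the limit of some full sequence $u_{n,t_n}$. These two properties and a diagonal argument show that $J(\mathbb B)$ is compact for locally uniform convergence. Applying the second property to a finite $\varepsilon/2$-net proves (ii). □

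## 3. The empirical process indexed by convex functions in dimension four

Throughout this section $d=4$, and

$$\Lambda_m=\Big(\frac{m\log m}{6\pi^2}\Big)^{1/2}.$$

**THEOREM 3.1.** *The following hold as $m\to\infty$.*

(i) *Let $0\le\chi\in C_c^\infty$, and let $\sigma>0$ have determinant one. Uniformly over noises $\nu$ of intensity at most $m$,*

$$\mathrm E\sup_{F\in\mathcal C}\Big\{\nu(\chi F)-\frac{\Lambda_m}4\int\chi\,\sigma:dD^2F\Big\}\le o(\Lambda_m).$$

(ii) *Let $\nu$ be $m$ times Lebesgue measure minus a Poisson process of intensity $m$. For any open cube $Q$, matrix $M>0$ and $\delta>0$,*

$$\mathrm E\sup\{\nu(\psi):\psi\in C_c^\infty(Q),\ D^2\psi\ge-M,\ \|\psi\|\le\delta\}\ge(1-o(1))\Lambda_m\,G(M)|Q|.$$

Both parts are proved by induction over blocks of scales. For (i) we need gaps between consecutive blocks. We create them by treating long and short blocks as two separate families, each of which supplies the gaps for the other.

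Put $N=\frac14\log m$ and dilate space by $e^N$, so that the intensity is at most one. Let $p=(\log N)^2$. Fix a small $\gamma>0$, and let $p\le b\le p/\gamma$. Constants may depend on $\gamma$, except in expressions of the form $C\gamma$. A quantity is called *negligible* if it is $O(N^{-a})$ for every $a$. For example, $N^Ce^{-p/4}$ is negligible.

**FACT 4.** Let $\nu$ have intensity at most one. Suppose that $\|T\|_2+\|T\|\le\alpha$ and $\|\nabla T\|_2+\|\nabla T\|\le\alpha/r$. Then the supremum of $|T*\nu|$ over a ball of radius $R$ has subexponential Orlicz norm at most $C\alpha\log(2+R/r)$.

This follows from Bernstein's inequality and chaining [van der Vaart and Wellner (1996), Section 2.2]. By Poisson approximation, Facts 1, 2 and 4 also hold for centered Poisson processes on bounded sets.

Let $\eta$ be a smooth radial probability density supported in the unit ball, and let $\eta_r=r^{-4}\eta(\cdot/r)$. By Newton's theorem, there is a radial $\Gamma$ supported in the unit ball with $\Delta\Gamma=\delta_0-\eta$. Its dilates $\Gamma_r=r^{-2}\Gamma(\cdot/r)$ satisfy

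$$\Delta\Gamma_r=\delta_0-\eta_r,\qquad\|\Gamma_r\|_1\le Cr^2,\qquad\|\nabla\Gamma_r\|_1\le Cr.$$

To the block of scales $[r,e^br]$ we attach the smooth kernel $W_r=\Gamma_{e^br}-\Gamma_r$. Its Fourier transform is $-|\omega|^{-2}\mu(r\omega)$, where $\mu(\omega)=\hat\eta(\omega)-\hat\eta(e^b\omega)$. The radial function $\mu$ is bounded, decreases rapidly and is $O(e^{2b}|\omega|^2)$ near zero. It also satisfies $\int_0^\infty\mu(t)^j\,dt/t=b+O(1)$ for $j=2,4$.

For $\sigma>0$, the integral of $(\omega\cdot\sigma\omega)^{-2}$ over the unit sphere is $2\pi^2(\det\sigma)^{-1/2}$. Therefore

$$\frac1{(2\pi)^4}\int\frac{\mu(r\omega)^j}{(\omega\cdot\sigma\omega)^2}\,d\omega=\frac{b+O(1)}{8\pi^2G(\sigma)^2}\qquad(j=2,4),\tag{3.1}$$

where the $O(1)$ does not depend on $\sigma$.

For part (i), we may discard the points outside the support of $\chi$. After dilation, $\nu$ is then supported in a ball of radius $Ce^N$, and its total variation has mean at most $Ce^{4N}$. We assume this in the next two lemmas.

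For a scalar field $v$ and a matrix $\sigma\ge0$, define

$$Y_R(v,\sigma;x)=\sup\Big\{\int\eta_R(y-x)\,(v(y)I-\sigma):dD^2F(y)\ :\ F\text{ convex},\ \operatorname{Lip}F\le R\Big\}.$$

Let $F$ be any convex function. After subtraction of an affine function, its Lipschitz constant on $B(x,R)$ is at most $CR^{-3}\Delta F(B(x,2R))$. This follows from Poincaré's inequality and the interior gradient bound for convex functions. Extending $F$ from that ball, we obtain

$$\int\eta_R(y-x)(vI-\sigma):dD^2F\le C\,Y_R(v,\sigma;x)\,R^{-4}\Delta F(B(x,2R)).\tag{3.2}$$

**LEMMA 3.1.** *Let $T$ be even and supported in $B(0,r)$, with $\|T\|_1\le Cr^2$ and $\|\nabla T\|_1\le Cr$. Let $r\ge1$ and $e^{p/2}r\le R\le e^N$, and put $v=T*\nu$. Let $\Sigma$ be a set of nonnegative matrices of norm at most $N^9$. Suppose that $\Pr(Y_R(v,\sigma;x)\le a)\ge\frac12$ for each $x$ and each $\sigma\in\Sigma$. Then, with probability $1-o(1)$,*

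$$Y_R(v,\sigma;x)\le a+N^{-3}\quad\text{for all }x\in\mathbb R^4\text{ and }\sigma\in\Sigma.$$

**PROOF.** Since $\varphi\Delta F=\operatorname{div}(\varphi\nabla F)-\nabla\varphi\cdot\nabla F$ for smooth $\varphi$, we have

$$\|T*(\varphi\Delta F)\|\le C\operatorname{Lip}F\,(r\|\varphi\|+r^2\|\nabla\varphi\|).\tag{3.3}$$

Thus $Y_R$ is a supremum as in Fact 1, with test functions bounded by $CrR^{-3}$ and supported in $B(x,2R)$. Except with probability $Ce^{-N^2}$, it lies within $CN^2r/R$ of its mean. This deviation is negligible. By the hypothesis, the mean exceeds $a$ by at most a negligible amount.

For $|x|>e^{2N}$ we have $Y_R=0$. With probability $1-o(1)$ the total variation of $\nu$ is at most $e^{5N}$, and then $Y_R$ is $Ce^{5N}$-Lipschitz in $(x,\sigma)$. A union bound over a net with $e^{CN}$ points completes the proof. □

Now let $r_1,\dots,r_{k_*}$ satisfy

$$r_1\ge e^p,\qquad r_{k+1}\ge e^{b+p}r_k,\qquad e^br_{k_*}\le e^{N-p}.$$

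Set $v_0=0$, $R_0=1$ and

$$v_k=\sum_{j\le k}W_{r_j}*\nu,\qquad R_k=e^{b+p/2}r_k\qquad(k\ge1).$$

Finally, let

$$\tau_k^2=N^{1/2}+\frac{(1+\gamma)kb}{24\pi^2},\qquad\Sigma_k=\{\sigma+2kN^{-2}I:\sigma>0,\ G(\sigma)\ge\tau_k\}.$$

**LEMMA 3.2.** *For large $N$, all $k\le k_*$, all $x$ and all $\sigma\in\Sigma_k$,*

$$\Pr\big(Y_{R_k}(v_k,\sigma;x)\le N^{-3}\big)\ge\tfrac12.$$

**PROOF.** The case $k=0$ is trivial. We pass from $k$ to $k+1$. Every estimate below is uniform in $k$, $x$ and $\sigma$. Write

$$r=r_{k+1},\qquad r'=e^{b+p/4}r,\qquad R=R_{k+1},\qquad\tau=\tau_{k+1}.$$

*Step 1: reductions.* If $G(\sigma_0)\ge\tau$, lower the eigenvalues of $\sigma_0+N^{-2}I$ toward $N^{-2}$ until their product is $\tau^4$. Since $\tau^4\le N^2$, this gives a matrix $\sigma\le\sigma_0+N^{-2}I$ with

$$G(\sigma)=\tau,\qquad N^{-2}I\le\sigma\le N^8I.$$

As $Y_R$ is nonincreasing in its matrix argument, it suffices to bound $Y_R(v_{k+1},\sigma+(2k+1)N^{-2}I;x)$ for such $\sigma$.

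By the induction hypothesis, Lemma 3.1 and Fact 4, with probability $1-o(1)$ we have $\|v_k\|\le N^C$ and

$$Y_{R_k}(v_k,\sigma';y)\le2N^{-3}\quad\text{for all }y\text{ and all }\sigma'\in\Sigma_k\text{ with }|\sigma'|\le N^9.\tag{3.4}$$

*Step 2: a first-order correction.* For $\omega\ne0$ let

$$\theta=\frac{\sigma^{1/2}\omega}{|\sigma^{1/2}\omega|},\qquad\Pi(\omega)=\tfrac43\big(\theta\otimes\theta-\tfrac14I\big).$$

Then $\operatorname{tr}\Pi=0$, $\theta\cdot\Pi\theta=1$ and $|\Pi|^2=\frac43$. Define the trace-free matrix field $A=T*\nu$ by

$$\hat T(\omega)=-\Pi(\omega)\,\mu(r\omega)/(\omega\cdot\sigma\omega).$$

Comparison of Fourier transforms gives

$$\operatorname{div}\operatorname{div}(\sigma^{1/2}A\sigma^{1/2})=\Delta(W_r*\nu).\tag{3.5}$$

By (3.1),

$$\|T\|_2^2=\frac{b+O(1)}{6\pi^2\tau^2}.$$

Also $\|T\|\le CN^2r^{-2}$, which is negligible, and $\|\hat T\|\le CN^2(e^br)^2$. By Fact 4, with probability $1-o(1)$,

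$$|A|\le p^2/\tau,\qquad|D^jA|\le N^Cr^{-j}\ \ (j=1,2)\qquad\text{on }B(x,4R).\tag{3.6}$$

Next, $(\eta_{r'}*|A|^2)^{1/2}(y)$ has mean at most $\|T\|_2$. By duality in $L^2(\eta_{r'})$, it is the supremum of $\nu(\psi)$ over a class with $\|\psi\|\le\|T\|$ and $\|\psi\|_2\le C\|\hat T\|(r')^{-2}$. Both bounds are negligible. Apply Fact 1 with $x=N^2$ on a net of $e^{Cp}$ points $y$, and use (3.6) between these points. With probability $1-o(1)$,

$$\eta_{r'}*|A|^2\le\frac{(1+\gamma/2)b}{6\pi^2\tau^2}\quad\text{on }B(x,R).\tag{3.7}$$

*Step 3: a second-order correction.* Let $\zeta$ be a cutoff equal to one on $B(x,2R)$ and supported in $B(x,3R)$. Put

$$a=\tfrac18\zeta|A|^2,\qquad\tilde a=a-\eta_{r'}*a,\qquad A'=\Pi(D)\tilde a,\qquad X=-A-A'+\tilde aI.$$

Here $\Pi(D)$ is the operator with Fourier multiplier $\Pi$.

In the coordinates $\sigma^{-1/2}y$, this is a fixed singular integral whose kernel has mean zero on spheres. Suppose that a function is bounded by $\alpha$, has gradient bounded by $\alpha/l$ and is supported in a ball of radius $l'$. Splitting the integral at distance $l$ shows that its image is bounded by $C\alpha\log(2+l'/l)$. In each use below this logarithm is $O(p)$. Hence (3.6) gives $|A'|\le Cp^5/\tau^2$ and $|\nabla X|\le N^C/r$ on $B(x,2R)$.

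Both $A$ and $A'$ are trace-free, and $\tau\ge N^{1/4}$. By (2.2) and (3.7), on $B(x,R)$,

$$G(I+X)=1-\eta_{r'}*a+O(p^7\tau^{-3})\ge1-\frac{(1+\gamma)b}{48\pi^2\tau^2}\ge\frac{\tau_k}{\tau}.$$

Consequently, for $y\in B(x,R)$, the matrix

$$\sigma'(y)=\sigma^{1/2}(I+X(y))\sigma^{1/2}+2kN^{-2}I$$

belongs to $\Sigma_k$ and has norm at most $N^9$.

*Step 4: use of the induction hypothesis.* Let $\varphi=\eta_R(\cdot-x)$. Let $F$ be convex with $\operatorname{Lip}F\le R$ and $F(x)=0$, so that $\Delta F(B(x,2R))\le CR^4$. Apply (3.2) and (3.4) at each $y$ with the matrix $\sigma'(y)$, multiply by $\varphi(y)$ and integrate. This gives

$$\int(\eta_{R_k}*\varphi)v_k\,d\Delta F\le\int\eta_{R_k}*(\varphi\sigma'):dD^2F+CN^{-3}\int\big(R_k^{-4}1_{B(0,2R_k)}*\varphi\big)\,d\Delta F.$$

Removing the three convolutions costs at most $N^CR_k/r\le N^Ce^{-p/2}$. Also $CN^{-3}\le N^{-2}$ for large $N$. Adding the new block, we find, up to a negligible error,

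$$\int\varphi\,\big(v_{k+1}I-\sigma-(2k+1)N^{-2}I\big):dD^2F\le\int\varphi\,\Xi:dD^2F,\tag{3.8}$$

where $\Xi=(W_r*\nu)I+\sigma^{1/2}X\sigma^{1/2}$.

*Step 5: the remainder.* By (3.5) and the definition of $A'$, $\operatorname{div}\operatorname{div}\Xi=0$. Testing this against $\varphi F$ shows that the right side of (3.8) equals

$$-\int\Xi:(\nabla\varphi\otimes\nabla F+\nabla F\otimes\nabla\varphi+FD^2\varphi).\tag{3.9}$$

The derivative of the matrix field in parentheses has total variation at most $C/R$.

We claim that $\Xi=\sum_l\partial_lZ_l$, with $|Z_l|\le N^Cr'$ on $B(x,R)$, with probability $1-o(1)$. For the part $(W_r*\nu)I-\sigma^{1/2}A\sigma^{1/2}$, apply $\partial_l\Delta^{-1}$. The resulting kernel has Fourier transform bounded by $N^C|\omega|^{-3}|\mu(r\omega)|$, so Fact 4 applies with $\alpha=N^Ce^br$. For the other part, use $\tilde a=\sum_l\partial_l(\partial_l\Gamma_{r'}*a)$ and the singular integral bound of Step 3. This proves the claim.

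An integration by parts now bounds (3.9) by $N^Cr'/R=N^Ce^{-p/4}$. Thus the left side of (3.8) is at most $N^{-3}$ for all $F$, with probability $1-o(1)$. This completes the induction. □

**PROOF OF THEOREM 3.1(i).** Before dilation, for $F\in\mathcal C$,

$$\nu(\chi F)=\int\chi\,(\Gamma*\nu)\,d\Delta F+\nu\big(\eta*(\chi F)+\Gamma*(2\nabla\chi\cdot\nabla F+F\Delta\chi)\big).$$

The functions $2\nabla\chi\cdot\nabla F+F\Delta\chi$ are bounded in $L^\infty$ and in $BV$, hence in the Sobolev space $H^{1/4}$. So the last test function is bounded in $H^{9/4}$. Since $\mathrm E|\hat\nu(\omega)|^2\le Cm$, we have $\mathrm E\|\nu\|_{H^{-9/4}}^2\le Cm$. The last term is therefore $O_P(m^{1/2})$, uniformly in $F$.

Now dilate by $L=e^N$, and replace $F$ by $L^2F(\cdot/L)$. With $\varphi=L^{-4}\chi(\cdot/L)$, the first term becomes

$$m^{1/2}\int\varphi\,(\Gamma_L*\nu)\,d\Delta F,\qquad\operatorname{Lip}F\le L.$$

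Starting at $e^p$, divide the scales into alternating blocks of logarithmic lengths $p/\gamma$ and $p$, stopping at the last pair that ends below $e^{N-p}$. This splits $\Gamma_L*\nu$ into four fields: $\Gamma_{e^p}*\nu$, the sum over long blocks, the sum over short blocks, and a top part of logarithmic length $O(p)$.

By Fact 4, the top part is bounded by $p^2$ with probability $1-o(1)$.

For $v=\Gamma_{e^p}*\nu$, take $R=e^{2p}$. Rescale by $R$ and apply Fact 2 to the map $F\mapsto\Gamma_{e^{-p}}*(\eta\Delta F)$. Two integrations by parts show that this map is bounded in the supremum norm. We obtain $\mathrm EY_R(v,0;x)\le Cp$. Lemma 3.1 and (3.2) give $\int(\eta_R*\varphi)v\,d\Delta F\le Cp$ for all $F$, with probability $1-o(1)$. Since $\eta$ is even, $\varphi-\eta_R*\varphi$ is $O(R^2L^{-6})$ and its gradient is $O(R^2L^{-7})$. By (3.3), removing the convolution costs $O_P(e^pR^2/L)$.

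Lemma 3.2 applies separately to the long and to the short blocks. In each case use Lemma 3.1 and (3.2) with the constant matrix $\tau_{k_*}\sigma+2k_*N^{-2}I$, and integrate against $\varphi$ as in Step 4. With probability $1-o(1)$, for all $F$,

$$\int\varphi\,v_{k_*}\,d\Delta F\le\tau_{k_*}\int\varphi\,\sigma:dD^2F+C.$$

Here $k_*b\le N$ for the long blocks and $k_*b\le\gamma N$ for the short ones. Moreover,

$$m^{1/2}\big(N/(24\pi^2)\big)^{1/2}=\Lambda_m/4.$$

As $\gamma$ is arbitrary, the supremum in (i) is $o_P(\Lambda_m)$. By Fact 1 its standard deviation is $O(m^{1/2})$, so its mean is $o(\Lambda_m)$ as well. □

For part (ii), let $\nu$ be Lebesgue measure minus a Poisson process of unit intensity. Define

$$Z(Q,M)=\sup\{\nu(\psi):\psi\in C_c^\infty(Q),\ D^2\psi\ge-M\},\qquad a(L)=L^{-4}\,\mathrm EZ((0,L)^4,I).$$

The functional $Z$ is nonnegative, and superadditive over disjoint open sets. The linear map $T_M=G(M)^{1/2}M^{-1/2}$ preserves volume. The substitution $\psi\mapsto G(M)\,\psi\circ T_M^{-1}$ therefore shows that

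$$Z(T_MQ,M)\ \text{ has the law of }\ G(M)Z(Q,I).\tag{3.10}$$

On a cube of side $L\ge2$ with $M=I$, the admissible $\psi$ are bounded by $CL^2$. Facts 1 and 2 give

$$a(L)\le C\log L,\qquad\operatorname{Var}\big(L^{-4}Z((0,L)^4,I)\big)\le C.\tag{3.11}$$

**LEMMA 3.3.** *Let $b=p/\gamma$, $L\ge e^p$ and $L'=e^{b+2p}L\le e^N$. Put $\bar a=\max(a(L),N^{1/4})$. For large $N$,*

$$a(L')\ge a(L)+(1-C\gamma)\frac b{3\pi^2\bar a}.$$

**PROOF.** Let $Q=(0,L')^4$ and $r=e^pL$. Choose $\zeta\in C_c^\infty(Q)$ with $0\le\zeta\le1$, $\int\zeta\ge(1-\gamma)|Q|$ and $|D^j\zeta|\le C(L')^{-j}$ for $j\le3$. Set

$$\psi_0=\beta\,\zeta\cdot(W_r*W_r*\nu),\qquad\beta=\frac{16}{3\bar a}.$$

The covariance formula for Poisson integrals and (3.1) give

$$\frac{\mathrm E\nu(\psi_0)}{|Q|}\ge(1-\gamma-o(1))\frac{\beta b}{8\pi^2},\qquad\frac{\mathrm E\int(\Delta\psi_0)^2}{|Q|}\le(1+o(1))\frac{\beta^2b}{8\pi^2}.\tag{3.12}$$

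In the second bound, the terms involving derivatives of $\zeta$ carry the negligible factor $e^br/L'$.

By Fact 4, $\|D^2\psi_0\|+r\|D^3\psi_0\|$ has subexponential norm at most $Cp^2N^{-1/4}$. It thus exceeds $N^{-1/5}$ only with negligible probability. On that event, replace $\psi_0$ by zero. Since $|\nu(\psi_0)|\le\|D^2\psi_0\|Z(Q,I)$, Hölder's inequality and (3.11) show that (3.12) is preserved.

Partition $Q$ into cubes $Q_j$ with sides of order $e^{p/2}L$. The oscillation of $D^2\psi_0$ on each $Q_j$ is negligible. Hence there is a deterministic set $\mathcal M$ of $N^C$ matrices near $I$ from which we can choose $M_j$ with

$$M_j\le I+D^2\psi_0\le M_j+N^{-3}I\quad\text{on }Q_j.$$

Adding to $\psi_0$ an admissible function in each $Q_j$, we see that

$$Z(Q,I)\ge\nu(\psi_0)+\sum_jZ(Q_j,M_j).$$

For fixed $M\in\mathcal M$, disjoint translates of $T_M(0,L)^4$ fill all but a fraction $O(e^{-p/2})$ of $Q_j$. Their contributions are independent. By (3.10) and (3.11),

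$$\mathrm E\big(G(M)a(L)-Z(Q_j,M)/|Q_j|\big)_+\le CNe^{-p/2}.$$

This remains negligible after summation over $\mathcal M$, which takes care of the randomness of $M_j$. Therefore

$$a(L')\ge\frac{\mathrm E\nu(\psi_0)}{|Q|}+\frac{a(L)}{|Q|}\,\mathrm E\int_QG(I+D^2\psi_0)-CN^{-2}.$$

We have $\int\Delta\psi_0=0$ and $\int|D^2\psi_0|^2=\int(\Delta\psi_0)^2$. By (2.2),

$$\int_QG(I+D^2\psi_0)\ge|Q|-\big(\tfrac3{32}+o(1)\big)\int(\Delta\psi_0)^2.$$

The lemma follows from (3.12), since $\beta-\frac3{32}\bar a\beta^2=8/(3\bar a)$ and $\bar a\le CN$. □

**PROOF OF THEOREM 3.1(ii).** Iterate Lemma 3.3 along a sequence of $(1+o(1))N/(b+2p)$ scales ending at $e^N$. After $O(N^{1/2})$ steps, $a$ is at least $N^{1/4}$. From then on, each step increases $a^2$ by at least $(1-C\gamma)2b/(3\pi^2)$. Letting $N\to\infty$ and then $\gamma\downarrow0$, we obtain

$$\liminf_{L\to\infty}\frac{a(L)^2}{\log L}\ge\frac2{3\pi^2}.$$

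Return to intensity $m$. Fill all but a fraction $O(\varepsilon)$ of $Q$ with disjoint translates of $T_M(0,\varepsilon)^4$. Admissible functions on these cells are bounded by $\delta$ when $\varepsilon$ is small. By (3.10) and scaling, each cell contributes $m^{1/2}G(M)\,a(\varepsilon m^{1/4})\,\varepsilon^4$ in the mean. Summing over the cells, and letting $m\to\infty$ and then $\varepsilon\downarrow0$, gives (ii). □

## 4. Applications

### 4.1. The exact uniform error of the estimator

**THEOREM 4.1.** *Let $d\le4$. Under (F.1)–(F.3), (1.1) holds with*

$$C_d^\pm=\Big(\frac{2d}{d+4}\Big)^{2/(d+4)}\max_{u\in\mathbb S_d}\mp u(0).$$

*For $d\le3$ these constants are given by (1.2). For $d=4$ they are positive and strictly smaller than the values of (1.2).*

**PROOF.** By Lemma 2.5, $\hat f_n(t)-f(t)=-(1+o(1))f(t)h^2u_{n,t}(0)$ uniformly on $K$. The first assertion follows from Theorems 2.1 and 2.2.

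Let $I_\pm=\min\{\|u\|_2^2:u\in\mathcal A,\ u(0)=\mp1\}$. The map $u\mapsto\lambda u(\cdot/\sqrt\lambda)$ preserves $\mathcal A$ and multiplies $\|u\|_2^2$ by $\lambda^{(d+4)/2}$. Hence

$$\max_{u\in\mathcal A\cap\mathbb B}\mp u(0)=I_\pm^{-2/(d+4)}.$$

By averaging over rotations, we may take $u$ to be a function of $r=|s|$.

If $u(0)=1$, convexity gives $u\ge1-r^2/2$. The minimizer is therefore $(1-r^2/2)_+$, and

$$I_-=\frac{2^{3+d/2}v_d}{(d+2)(d+4)}.$$

If $u(0)=-1$, consider

$$u_*=-\tfrac12(r-r_1)(r-r_2)1_{\{r\le r_2\}},\qquad r_1r_2=2,\qquad\frac{r_1}{r_2}=\frac{d+1}{d+3}.$$

Then $u_*\in\mathcal A$, and the choice of $r_1/r_2$ makes $\int|s|u_*(s)\,ds=0$. For any radial competitor $u$, the difference $z=u-u_*$ is convex on $[0,r_2]$ and vanishes at $0$. So $z(r)/r$ is nondecreasing there. Since $u_*$ changes sign from negative to positive at $r_1$,

$$\langle u_*,z\rangle=\int r\,u_*\Big(\frac{z(r)}r-\frac{z(r_1)}{r_1}\Big)\,ds\ge0.$$

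Thus $u_*$ is the minimizer, and a beta integral gives

$$I_+=\frac{I_-}{(d+3)^2}\Big(\frac{d+3}{d+1}\Big)^{(d+4)/2}.$$

This proves (1.2).

Now let $d=4$. For $u\in\mathcal A_0$, convexity of $\Psi$ shows that (2.11) holds with $g=u+\kappa\operatorname{div}\operatorname{div}\Psi'(D^2u)$. Hence $\mathbb S_4$ contains all sufficiently small multiples of any function in $C_c^\infty$, and $C_4^\pm>0$.

Conversely, $v=0$ in (2.11) gives $\|u\|_2^2+\kappa\mathcal E(u)\le\|u\|_2$ for $u\in\mathbb S_4$. If $\mathcal E(u)=0$, then $(D^2u)^\circ=0$ by (2.14), so $u$ is a biharmonic function in $L^2$ and vanishes. Every $u\in\mathbb S_4$ therefore has $\|u\|_2<1$. Since $\mathbb S_4$ is compact, the strict inequalities follow. □

**REMARK 4.1.** For $d=1,2,3$, the values of $C_d^+$ are approximately $0.891$, $1.198$ and $1.336$. Those of $C_d^-$ are approximately $0.588$, $0.683$ and $0.720$. So the estimator overshoots by more than it undershoots.

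For $d=1$, the two extremal functions are those of Dümbgen (2003). The constants $C_1^\pm$ coincide with the constants in his lower bounds for confidence bands for a convex signal in white noise.

### 4.2. Estimation of the score function

Let $\gamma_d=\sup_{u\in\mathbb S_d}\operatorname{Lip}u$. This constant is finite by (2.9), and positive by Theorem 4.1.

**COROLLARY 4.1.** *Let $d\le4$. Under (F.1)–(F.3), for any choice of subgradients of $\hat V_n$,*

$$\lim_{n\to\infty}\sup_{t\in K}\frac{|H(t)^{-1/2}(\nabla\hat V_n(t)-\nabla V(t))|}{h_n(t)}=\gamma_d\quad\text{a.s.}$$

**PROOF.** The ratio is the norm of a subgradient of $u_{n,t}$ at $0$. When convex functions converge, limits of their subgradients are subgradients of the limit. Statement (i) of the functional law thus gives the upper bound.

The set $\mathbb S_d$ is translation invariant. It therefore contains a function $u$, differentiable at $0$, with $|\nabla u(0)|$ as close to $\gamma_d$ as we please. Statement (ii), applied to this $u$, gives the lower bound. □

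### 4.3. The size of the empirical process in the critical dimension

**COROLLARY 4.2.** *Let $P$ be uniform on $Q=(0,1)^4$. As $n\to\infty$,*

$$\mathrm E\sup\Big\{\int\psi\,d(P-P_n):\psi\in C_c^\infty(Q),\ D^2\psi\ge-I\Big\}\sim\Big(\frac{\log n}{6\pi^2n}\Big)^{1/2}.$$

**PROOF.** Poissonization changes the left side by $O(n^{-1/2})$, so Theorem 3.1(ii) gives the lower bound.

For the upper bound, take $\chi\ge0$ equal to one on $Q$, with $\int\chi$ close to one, and write $\psi=\chi(q+\psi)-\chi q$. On the support of $\chi$, a fixed multiple of $q+\psi$ agrees with a member of $\mathcal C$. Apply Theorem 3.1(i) with $\sigma=I$, and use $\frac14\int\chi\,\Delta(q+\psi)=\int\chi$. □

### 4.4. Conclusion

For $d\le3$, the local errors of $\hat f_n$ fill the whole part of the Strassen ball that convexity allows. For $d=4$ they fill a smaller set, because fitting the fine structure of the sample smooths the estimator on larger scales. Our results concern compact sets on which the curvature of $-\log f$ is continuous and positive. They do not cover the boundary of the support, degenerate curvature or dimensions $d\ge5$, and we have no closed form for $C_4^\pm$.
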